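\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{innercustomthm}{Theorem}
\newenvironment{customthm}[1]
  {\renewcommand\theinnercustomthm{#1}\innercustomthm}
  {\endinnercustomthm}

\newcommand\R{\mathbb{R}}
\newcommand\al{\boldsymbol{\alpha}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\g{\mathbf{g}}
\newcommand\one{\mathbf{1}}
\newcommand\Kcal{\mathcal{K}}
\newcommand\Lcal{\mathcal{L}}
\newcommand\eps{\varepsilon}
\newcommand\Proj{\mathrm{Proj}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Not-So-Random Features, in One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the kernel learning algorithm of
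Bullins, Zhang and Zhang approaches the optimal SVM objective at rate
$O(1/\sqrt T)$. The proof averages one inequality, and needs neither a regret
theorem nor a uniform bound on the gradients. The explicit constant in the
original theorem, linear in the sample size $n$, turns out to be unattainable
by any algorithm that selects $T$ pairs of frequencies. Our proof gives a
constant of order $n^{3/2}$, which we show is optimal up to a factor
$O(\sqrt{\log n})$. We also correct the theorem's alternate form, and prove its
$O(\log T/T)$ version for the $\ell_2$-SVM.
\end{abstract}

\section{Introduction}

A translation-invariant kernel is a mixture of frequencies, so one can try to
learn it one frequency at a time. \citet{bzz} do this for support vector
machines. Their algorithm alternates between locating a Fourier peak of the
weighted data and taking a gradient step on the weights. Their main theorem
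says that after $T$ rounds, the SVM objective of the learned kernel exceeds the
optimum by at most half the average peak-finding error, plus $O(1/\sqrt T)$.

We present a direct proof, built on one observation: the gradient can be large
only in a round where the payoff is very negative. For small steps, the second
effect outweighs the first. Every round therefore satisfies the desired bound,
up to a term that telescopes.

The statement needs some care. The original paper gives it twice: with
$O(1/\sqrt T)$ in its Appendix~C, and with the explicit term
\begin{equation}\label{eq:printed}
\frac{3(C+2C^2)n}{4\sqrt T}
\end{equation}
in its Theorem~4.1, where $n$ is the sample size and $C$ the box parameter. We
prove the first version, after fixing a factor of two in the pseudocode
(Section~\ref{sec:alg}). We do not prove \eqref{eq:printed} in general, nor the
theorem's alternate form as printed, because both are false. We refute them and
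prove replacements.

\subsection{Related Work}

The only earlier proof we know is the original one, which follows the reduction
of \citet{fs} from games to online learning. It imports the regret theorem of
\citet{zinkevich} for decreasing step sizes, estimates a diameter and a
Lipschitz constant, and converts regret into a bound on the value of the game.
The $\ell_2$ case is referred to \citet{hak}. The Lipschitz estimate is too
small by a factor of order $n$ (Section~\ref{sec:lower}). Once it is repaired,
this route gives $O(n^2/\sqrt T)$ for fixed $C$.

Our two ingredients are known. Tracking the squared distance to a fixed point
is the classical analysis of the subgradient method \citep{shor}, and also
underlies the regret theorem. \citet{lps} and \citet{no} study averages of best
responses along that method. Bounding a gradient by a function value is the
\emph{self-bounding} technique of online learning \citep{shalev,sst}. The
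closest argument is that of \citet{grimmer}, who absorbs the squared
subgradient norm into the objective gap in the same way. He bounds the
suboptimality of averaged iterates, whereas we need that of averaged responses.
For strongly convex problems, \citet{gl} give primal-dual bounds under a
similar condition.

Our lower bound adapts the partial coloring argument of \citet{beck} and
\citet{spencer}, including the latter's use of a theorem of \citet{kleitman}.

\subsection{Our Contributions}

We reduce the convergence proof to a few lines (Appendix~\ref{app:main}). Beyond
algebra, they use two facts: a concave quadratic lies below its tangent planes,
and projection onto a convex set does not increase distances. The regret
theorem, with its step size schedule and summation by parts, is gone. So are
the Lipschitz estimate and the chain of exchanges between minima and averages.

The shorter proof also gives a better bound, $O(n^{3/2}/\sqrt T)$ in place of
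the repaired $O(n^2/\sqrt T)$. A separate argument, on which the convergence
proof does not depend, shows that the exponent $3/2$ cannot be lowered.

\section{Preliminaries}

\subsection{Features and the Fourier Potential}

We follow the setting of \citet{bzz}. Fix samples $(\x_i,y_i)_{i=1}^n$ with
$y_i\in\{\pm1\}$. In the translation-invariant case, the features are
$\phi_{\x}(\omega)=e^{\iota\ang{\omega,\x}}$ for $\omega\in\Omega=\R^d$, where
$\iota^2=-1$. In the rotation-invariant case, they are spherical harmonics, and
$\Omega$ is their index set. In both cases $\Omega$ has an involution
$\omega\mapsto-\omega$ with $\phi_{\x}(-\omega)=\overline{\phi_{\x}(\omega)}$.
The \emph{Fourier potential} of a weight vector $\al\in\R^n$ is
\[
v_{\al}(\omega)=\Big|\sum_{i=1}^n y_i\,\al(i)\,\phi_{\x_i}(\omega)\Big|^2
=\al^\top Q_\omega\al .
\]
Here $Q_\omega=Q_{-\omega}=\mathbf a\mathbf a^\top+\mathbf b\mathbf b^\top$,
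where $\mathbf a$ and $\mathbf b$ are the real and imaginary parts of
$(y_i\phi_{\x_i}(\omega))_{i=1}^n$.

Let $L$ be an upper bound on the eigenvalues of all the $Q_\omega$. These
matrices are positive semidefinite, so
\begin{equation}\label{eq:L}
\norm{Q_\omega\al}^2\le L\,\al^\top Q_\omega\al .
\end{equation}
For translation-invariant kernels we take $L=n$, the trace of $Q_\omega$. On
the sphere, a finite $L$ exists once the degrees are truncated, as they are in
the original implementation. Appendix~\ref{app:sphere} treats the untruncated
case.

\subsection{The Margin Game}

Let $\Lcal$ be the set of symmetric probability measures on $\Omega$, and let
$\Kcal=\{\al\in[0,C]^n:\y^\top\al=0\}$. The dual $\ell_1$-SVM objective and its
optimal value over kernels are
\[
F(\al,\lambda)=\one^\top\al-\frac12\int_\Omega v_{\al}\,\mathrm d\lambda,
\qquad
V=\inf_{\lambda\in\Lcal}\max_{\al\in\Kcal}F(\al,\lambda).
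\]
We have $F\le Cn$ on $\Kcal$, and $V\ge0$ because $\mathbf 0\in\Kcal$. For the
$\ell_2$-SVM, one subtracts $\norm{\al}^2/(2C)$ from $F$ and replaces $\Kcal$
by the cone $\{\al\in[0,\infty)^n:\y^\top\al=0\}$.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is Algorithm~2 of \citet{bzz}. The analysis does not depend
on how the peaks are found.

\begin{algorithm}[h]
\caption{Margin maximization with Fourier features \citep{bzz}}
\label{alg}
\begin{algorithmic}[1]
\STATE $\al_1\leftarrow\Proj_{\Kcal}[\frac C2\one]$.
\FOR{$t=1,\dots,T$}
\STATE Obtain $\omega_t$ from a peak finder for $v_{\al_t}$. Put
$\lambda_t=\frac12(\delta_{\omega_t}+\delta_{-\omega_t})$ and
$Q_t=Q_{\omega_t}$.
\STATE $\g_t\leftarrow\nabla_{\al}F(\al_t,\lambda_t)=\one-Q_t\al_t$.
\STATE $\al_{t+1}\leftarrow\Proj_{\Kcal}[\al_t+\eta_t\g_t]$.
\ENDFOR
\RETURN $\bar\lambda=\frac1T\sum_{t=1}^T\lambda_t$.
\end{algorithmic}
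\end{algorithm}

We have made one normalization consistent. The printed pseudocode takes the
gradient at $\delta_{\omega_t}+\delta_{-\omega_t}$, which has mass two and lies
outside $\Lcal$, but returns a measure of mass one. We use mass one in both
places. This amounts to a change of parameters: given the same frequencies, the
printed recursion with box parameter $C/2$ and steps $\eta_t/2$ produces
exactly the vectors $\al_t/2$, whose potentials are $v_{\al_t}/4$.

\section{Theory}

\subsection{Convergence of the Dynamics}

We begin with the convergence guarantee, which holds with a constant step size.

\begin{theorem}[Main]\label{thm:main}
Let $\gamma=\sqrt{(1+2CL)/(2T)}$, and run Algorithm~\ref{alg} with
$\eta_t=\eta=C/(4T\gamma)$. If
$v_{\al_t}(\omega_t)\ge\sup_\omega v_{\al_t}(\omega)-\eps_t$ for every $t$, then
\[
\max_{\al\in\Kcal}F(\al,\bar\lambda)\le
V+\frac{\sum_{t=1}^T\eps_t}{2T}+Cn\sqrt{\frac{1+2CL}{2T}} .
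\]
\emph{(Alternate form.)} For arbitrary frequencies $\omega_t$, and any numbers
$\rho_t\ge\max\{F(\al_t,\lambda_t),0\}$,
\[
\max_{\al\in\Kcal}F(\al,\bar\lambda)\le
\frac1T\sum_{t=1}^T\rho_t+Cn\sqrt{\frac{1+2CL}{2T}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. If the features are scaled so that
$L\le2$, which makes the original Lipschitz estimate valid, then our last term
is smaller than \eqref{eq:printed}. Indeed, $\sqrt{1+4C}\le1+2C$ and
$1/\sqrt2<3/4$.

The same argument handles the $\ell_2$-SVM (Appendix~\ref{app:l2}), although
its gradients are unbounded on the feasible set.

\begin{theorem}[Fast rate]\label{thm:l2}
For the $\ell_2$-SVM with $\eta_t=C/(t+CL)$, both forms of
Theorem~\ref{thm:main} hold with the last term replaced by
$Cn(1+CL)(2+\ln T)/(2T)$.
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

We now show why Theorem~\ref{thm:main} must differ from the printed statement.
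All examples are translation-invariant.

The term \eqref{eq:printed} rests on the estimate
$\norm{\g_t}\le(1+2C)\sqrt n$. This can fail in the first round: for even $n$,
$\x_j=j$ and $y_j=(-1)^j$, the peak $\omega_1=\pi$ gives
$\g_1=(1-Cn/2)\one$. No other analysis can rescue the bound, since a kernel that
meets it need not exist.

\begin{theorem}[Few frequencies do not suffice]\label{thm:lower}
Let $T\ge1$, and let $n$ be a multiple of $8$ with $n\ge160\,T\ln(3n)$. Take
$C=1$ and $\x_j=j\in\R$ for $j=1,\dots,n$. There are labels such that every
$\lambda\in\Lcal$ supported on at most $T$ pairs $\pm\omega$ satisfies
\[
\max_{\al\in\Kcal}F(\al,\lambda)\ge V+\frac n4-4 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. On these samples the potential is
continuous and periodic, so exact peaks exist and we may take all $\eps_t=0$.
For $T=100$ and $n=10^6$, the gap is at least $249{,}996$, while
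\eqref{eq:printed} equals $225{,}000$. This refutes the printed bound for all
step sizes, and for either normalization of the gradient.

More generally, take $T=\lfloor n/(160\ln(3n))\rfloor$. Any error term
$A(n)/\sqrt T$ that is valid at $C=1$ must then have $A(n)$ at least of order
$n^{3/2}/\sqrt{\log n}$, as $n$ runs through multiples of $8$.
Theorem~\ref{thm:main} gives $A(n)=n\sqrt{n+1/2}$.

Next, the printed alternate form claims that $v_{\al_t}(\omega_t)\ge\rho$ for
all $t$ implies $\max_{\al}F(\al,\bar\lambda)\le\rho+O(1/\sqrt T)$. The
hypothesis always holds with $\rho=0$, so this would force $V=0$. But $V>0$
whenever both labels occur: weight $s=\min\{C,1/2\}$ on one sample of each
class gives $F\ge2s-2s^2$ for every $\lambda$.

Our alternate form contains both natural repairs. The leading term $\rho\ge0$ is
correct under the hypothesis $F(\al_t,\lambda_t)\le\rho$. Under the printed
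hypothesis, one gets the leading term $\max\{Cn-\rho/2,0\}$.

\section{Conclusion}

We have derived the convergence of this kernel learning method from one
inequality per round, in which the payoff controls the gradient. Among bounds
proportional to $1/\sqrt T$, the resulting dependence on $n$ is optimal up to a
factor $O(\sqrt{\log n})$. We have not removed that factor, and our lower bound
says nothing about faster rates when $T$ is much larger than $n$.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

For convenience we repeat the statement, with the more general form first.

\begin{customthm}{\ref{thm:main}}
Let $\gamma=\sqrt{(1+2CL)/(2T)}$ and $\eta_t=\eta=C/(4T\gamma)$. If
$\rho_t\ge\max\{F(\al_t,\lambda_t),0\}$ for every $t$, then
\[
\max_{\al\in\Kcal}F(\al,\bar\lambda)\le\frac1T\sum_{t=1}^T\rho_t+Cn\gamma .
\]
If $\omega_t$ maximizes $v_{\al_t}$ to within $\eps_t$, one may take
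$\rho_t=V+\eps_t/2$.
\end{customthm}

\begin{proof}
Since $F\le Cn$, we may assume $\gamma\le1$, and then
$2\eta L\le\gamma/2<1$. Write $p_t=F(\al_t,\lambda_t)$. By \eqref{eq:L}, the
payoff $p_t$ controls the gradient $\g_t=\one-Q_t\al_t$:
\begin{equation}\label{eq:self}
\tfrac12\norm{\g_t}^2\le n+L\,\al_t^\top Q_t\al_t\le n+2L(Cn-p_t).
\end{equation}
Fix $\al\in\Kcal$ and put $D_t=\norm{\al_t-\al}^2$. Projection onto $\Kcal$ does
not increase the distance to $\al$, so $D_1\le C^2n/4$ and
$D_{t+1}\le\norm{\al_t+\eta\g_t-\al}^2$. Expand this square and use concavity,
$F(\al,\lambda_t)\le p_t+\ang{\g_t,\al-\al_t}$, followed by \eqref{eq:self}:
\begin{equation}\label{eq:one}
F(\al,\lambda_t)-\frac{D_t-D_{t+1}}{2\eta}
\;\le\; p_t+\frac\eta2\norm{\g_t}^2
\;\le\; \underbrace{(1-2\eta L)\,p_t}_{\le\,\rho_t}+\,\eta n(1+2CL).
\end{equation}
As $F$ is affine in $\lambda$, averaging over $t$ gives
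\[
F(\al,\bar\lambda)\le\frac1T\sum_{t=1}^T\rho_t+\frac{C^2n}{8\eta T}+\eta n(1+2CL),
\]
and each of the last two terms equals $Cn\gamma/2$.

Finally, if $\omega_t$ is an $\eps_t$-approximate maximizer, then
$p_t\le F(\al_t,\lambda)+\eps_t/2$ for every $\lambda\in\Lcal$. Hence $p_t$ is
at most $V+\eps_t/2$, which is nonnegative.
\end{proof}

\section{Proof of Theorem~\ref{thm:l2}}\label{app:l2}

In this section $F$, $\Kcal$ and $V$ refer to the $\ell_2$-SVM.

\begin{proof}
Put $H_t=Q_t+I/C$, so that $\g_t=\one-H_t\al_t$ and
$p_t=F(\al_t,\lambda_t)=\one^\top\al_t-\frac12\al_t^\top H_t\al_t$. The
eigenvalues of $H_t$ lie in $[1/C,\,L+1/C]$. With
$\theta_t=\eta_t(L+1/C)=(1+CL)/(t+CL)\le1$, the analogue of \eqref{eq:self} is
\begin{equation}\label{eq:self2}
\eta_t\norm{\g_t}^2\le\theta_t\,\g_t^\top H_t^{-1}\g_t
=\theta_t(\one^\top H_t^{-1}\one-2p_t)\le\theta_t(Cn-2p_t).
\end{equation}
Let $\al$ maximize the strongly concave function $F(\cdot,\bar\lambda)$ over
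the closed cone $\Kcal$, and put $D_t=\norm{\al_t-\al}^2$. The derivative of
$s\mapsto F(s\al,\bar\lambda)$ vanishes at $s=1$, which gives
$\norm{\al}^2\le C\,\one^\top\al$. Thus
$D_1\le\norm{\frac C2\one-\al}^2\le C^2n/4$, as before.

The tangent plane bound improves to
$F(\al,\lambda_t)\le p_t+\ang{\g_t,\al-\al_t}-D_t/(2C)$, so \eqref{eq:one}
becomes
\[
F(\al,\lambda_t)-\frac{(t-1+CL)D_t-(t+CL)D_{t+1}}{2C}
\le(1-\theta_t)p_t+\frac{\theta_tCn}{2}
\le\rho_t+\frac{Cn(1+CL)}{2t}.
\]
The distance terms sum to at most $LD_1/2\le Cn(1+CL)/2$, and
$\sum_{t\le T}1/t\le1+\ln T$. Averaging proves the alternate form. The choice
$\rho_t=V+\eps_t/2$ is justified exactly as in Appendix~\ref{app:main}.
\end{proof}

\section{More on the Rotation-Invariant Case}\label{app:sphere}

Spherical harmonics of unrestricted degree need not be uniformly bounded. We
show that the first forms of Theorems~\ref{thm:main} and~\ref{thm:l2} still
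hold, with an extra term $Cn/T$ and a finite $L$ depending only on the samples.
Both rates are therefore unchanged.

The function $\mathbf u\mapsto\sup_\omega\sqrt{v_{\mathbf u}(\omega)}$ is a
seminorm on the subspace $W\subseteq\R^n$ where it is finite. Since $W$ is
finite-dimensional, there is $L<\infty$ with $PQ_\omega P\preceq LI$ for all
$\omega$, where $P$ is the orthogonal projection onto $W$. We may assume that
all $\eps_t$ are finite, and then $\al_1,\dots,\al_T\in W$.

Let $t<T$ and $\mathbf z=\al_t+\eta_t\g_t$. The projection onto $\Kcal$
satisfies $\ang{\mathbf z-\al_{t+1},\al-\al_{t+1}}\le0$. Because
$\al_t,\al_{t+1}\in W$, we get
\[
D_{t+1}\le\norm{\mathbf z-\al}^2-\norm{\mathbf z-\al_{t+1}}^2
\le\norm{\mathbf z-\al}^2-\eta_t^2\norm{(I-P)\g_t}^2 .
\]
So $\norm{P\g_t}^2$ may replace $\norm{\g_t}^2$ in both proofs. The estimates
\eqref{eq:self} and \eqref{eq:self2} hold for $P\g_t$, by the same computations
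with $P\one$ and $PQ_tP$ in place of $\one$ and $Q_t$. For the remaining round,
use $F(\al,\lambda_T)\le Cn$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the diameter theorem for the Hamming cube; see also Theorem~1.1 of
\citet{hkp}.

\begin{theorem}[\citealp{kleitman}]
Let $r$ be an integer with $0\le 2r<n$. If any two vectors in
$\mathcal A\subseteq\{\pm1\}^n$ differ in at most $2r$ coordinates, then
$|\mathcal A|\le\sum_{k=0}^r\binom nk$.
\end{theorem}

By the inequality of \citet{hoeffding}, this sum is at most
$2^ne^{-2(n/2-r)^2/n}$. Taking $r=3n/8$, any set of more than $2^ne^{-n/32}$
sign vectors contains two that differ in more than $3n/4$ coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the uniform measure on $[-\pi,\pi]$, Parseval's identity gives
$F=\sum_j(\al(j)-\al(j)^2/2)\le n/2$. Thus $V\le n/2$ for every labeling. If the
theorem fails, then each labeling $\y$ has a measure $\lambda_{\y}\in\Lcal$,
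supported on frequencies $\pm\omega_1,\dots,\pm\omega_T$ that depend on $\y$,
with
\begin{equation}\label{eq:contra}
\max_{\al\in\Kcal}F(\al,\lambda_{\y})<\frac{3n}4-4 .
\end{equation}
Only frequencies modulo $2\pi$ matter. Round each $\omega_t$ to a point
$\tilde\omega_t\in\{2\pi k/n^2:0\le k<n^2\}$ within distance $\pi/n^2$ modulo
$2\pi$. Define the \emph{record} of $\y$ to consist of $\sum_jy_j$ and, for
each $t$, the point $\tilde\omega_t$ and the floors of the real and imaginary
parts of $\sum_jy_je^{\iota j\tilde\omega_t}$. The number of possible records
is at most
\[
(n+1)\big(n^2(2n+1)^2\big)^T<(3n)^{5T}\le e^{n/32}.
\]
More than $2^ne^{-n/32}$ labelings therefore share one record. Two of them,
$\y$ and $\y'$, differ in more than $3n/4$ coordinates.

Let $\al$ be the indicator vector of these coordinates, so that
$y_j\al(j)=(y_j-y_j')/2$. Since $\sum_jy_j=\sum_jy_j'$, we have
$\y^\top\al=0$, and $\al$ is feasible for the labeling $\y$. The recorded
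Fourier sums of $\y$ and $\y'$ differ by less than $\sqrt2$. Hence, for each
frequency $\omega_t$ of $\lambda_{\y}$,
\[
\sqrt{v_{\al}(\omega_t)}
\le\frac12\Big|\sum_j(y_j-y_j')e^{\iota j\tilde\omega_t}\Big|
+\sum_{j=1}^n\frac{\pi j}{n^2}
\le\frac{\sqrt2}2+2<\sqrt8 .
\]
It follows that $F(\al,\lambda_{\y})>3n/4-4$, contradicting \eqref{eq:contra}.
\end{proof}

\end{document}
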